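\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal denoising under noise of unknown color]{Data-driven optimal matrix denoising under separable Gaussian noise with unknown color and short-range dependence}
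\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well a matrix of fixed rank can be recovered from high-dimensional Gaussian noise $A^{1/2}XB^{1/2}$ when neither covariance is known. The color $A$ is an arbitrary well-conditioned matrix. The left factors of the signal are arbitrary bounded vectors, and the right factors are Gaussian. The dependence $B$ across samples is well conditioned, approximately banded, and not close to a multiple of the identity. We find the smallest asymptotic Frobenius risk of an oracle that knows everything about the model except the joint orientation of $A$ and the left factors. We then construct one polynomial-time, data-driven estimator that attains this risk for every such model. Recovery is possible exactly when a product of two $\chi^2$ divergences exceeds one. This threshold can lie below that of optimal singular value shrinkage by an arbitrarily large factor, because the delocalized singular vectors of the bulk jointly carry the signal. For independent, identically distributed samples, no estimator with this adaptivity exists.
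\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe $n$ noisy samples of dimension $p$, arranged as the columns of
\begin{equation}\label{model}
\wt S=S+Z=\sum_{i=1}^r\ell_iv_i^\top+A^{1/2}XB^{1/2}\in\R^{p\times n},
\end{equation}
and wish to recover $S$. The rank $r$ is fixed, $p/n\to\beta\in(0,\infty)$, and $X$ has independent entries. The matrix $A$ gives the color of the noise within a sample, and $B$ gives its dependence across samples. The signal strengths are absorbed in the left factors $L=(\ell_1,\dots,\ell_r)$.

The standard method keeps the singular vectors of $\wt S$ and shrinks its singular values. For white noise the optimal shrinker is explicit \cite{SN,GD}. For general noise and randomly oriented signals, it is determined by the noise spectrum \cite{BGN}. This leads to the data-driven algorithm OptShrink \cite{Nad} and to the thresholding rule ScreeNOT \cite{DGR}. Su and Wu \cite{SW} developed this approach for \eqref{model}, with rates of convergence. Their algorithm, eOptShrink, needs neither $A$ nor $B$. It discards every component below a threshold $\alpha$ of BBP type \cite{BBP}, and they prove that the non-outlier singular vectors are delocalized with respect to the signal. They leave deterministic signals open.

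More is possible when the covariances are available. Whitening and weighting improve on plain shrinkage \cite{LR,HYFB}. Zhang and Mondelli \cite{ZM}, whose work is the closest to ours, treat rank one with Gaussian factors and known $A$ and $B$. They find the weak recovery threshold and the Bayes risk for the whitened signal, and give a spectral estimator that reaches the threshold under a technical condition. The covariances can be learned from extra noise-only samples \cite{GLR}, or when the noise entries are independent \cite{Landa}. For rotationally invariant noise, replica predictions and message passing algorithms are developed in \cite{BCMS,DLM,CLM,CSB}, for given noise and signal laws.

An unstructured $A$, however, cannot be consistently estimated from one matrix when $p\asymp n$. Two questions therefore remain. What is the best that any procedure can do without knowing $A$? Can that performance be reached from the data alone, when the signal may be aligned with $A$ in an unknown way?

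We answer both questions for Gaussian $X$ and $v_i$, deterministic $L$, well-conditioned $A$ and $B$, and a matrix $B$ that is approximately banded and not close to scalar (Assumption \ref{ass}). Our contributions are the following.

First, we prove an explicit lower bound $\cR_*$ on the Frobenius risk (Theorem \ref{thm_lower}). It holds separately for each $(A,L)$, and it applies to every estimator that knows the model only up to a joint rotation of $A$ and $L$. No regularity of the spectral edges is needed, and $A$ may have spikes of its own.

Second, a single polynomial-time estimator attains $\cR_*$ for all these models (Theorem \ref{thm_upper}). It is not given $A$, $B$, $L$ or $r$. The dependence across samples is what makes this possible: when $B=I$, the signal cannot be told apart from a spike of $A$.

Third, we locate the phase transition (Theorem \ref{thm_phase}). The squared shrinkage threshold $\alpha^2$ is at least a constant times the arithmetic mean of the eigenvalues of $A$. If $p<n$ and $B$ is far enough from scalar, a squared signal strength of the order of their \emph{harmonic} mean already suffices for recovery (Corollary \ref{cor}). This is the order of gain that whitening by $A$ would give.

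The proofs use several earlier ideas. Separating sources by their temporal covariance is classical \cite{SOBI}, and temporal weighting of PCA is studied in \cite{LY}. Our fixed point equation has the form of the state evolution of orthogonal message passing \cite{MaPing,RSF}. The matrices that we diagonalize are analogues of the non-backtracking matrix and the Bethe Hessian \cite{Krz,SKZ,MKLZ}; see \cite{DHL} for optimal spectral methods in two-view models. Lemma \ref{lem_product} is an instance of conditional freeness \cite{BLS,CDG}. The mixing of neighboring singular vectors in Appendix \ref{sec_invisible} is in the spirit of \cite{BY}. To our knowledge, two steps are new: the use of the heat flow to obtain approximate symmetries of the posterior, and the risk estimate \eqref{riskest}.

Our results are asymptotic. We prove no rates and report no numerical experiments, and the estimator searches a grid whose size we have not tried to make practical. Compared with \cite{SW}, we assume less about $A$ and $L$, and more about $X$, $v_i$ and $B$.

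Section \ref{sec_prelim} gives the background and the assumptions. Section \ref{sec_main} states the results, and Section \ref{sec_alg} describes the algorithm. All proofs are in the appendix.

NOTATION: We work with tuples of vectors, such as $\ell=(\ell_i)_{i\le r}$. For tuples $x,x'$, $\ip{x}{x'}$ is the matrix with entries $x_i^\top x_j'$, and $\|x\|^2=\tr\ip xx$. A matrix-valued function $f$ of a symmetric matrix $W$ acts on tuples by $(f(W)x)_i=\sum_jf_{ij}(W)x_j$, and constant matrices act in the same way. Inequalities between symmetric matrices are in the semidefinite order. ESD means empirical spectral distribution. Limits of random quantities are in probability, and ``with high probability'' means with probability tending to one.

\section{Preliminaries}\label{sec_prelim}

\subsection{Background on random matrix theory}
Let the eigenvalues of $A$ lie in a compact subset of $(0,\infty)$, with ESD converging to $\rho_A$. Let $X$ have independent $N(0,1/n)$ entries. For $z\in\mathbb C^+$, let $m=m(z)$ be the unique solution in $\mathbb C^+$ of
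\begin{equation}\label{MP}
z=-\frac1m+\beta\int\frac{a}{1+am}\,d\rho_A(a).
\end{equation}
It is the Stieltjes transform of the limiting ESD $\mu$ of $X^\top AX$ \cite{Sil}. It extends continuously to $(0,\infty)$, and $\mu=(1-\beta)_+\delta_0+\pi^{-1}\im m(\lambda)\,d\lambda$ \cite{SC}. Put
\[
U=\{\lambda>0:\im m(\lambda)>0\}.
\]
Let $U_0=U\cup\{0\}$ if $\beta<1$, and $U_0=U$ otherwise, so that $\mu(U_0)=1$. The resolvent $(A^{1/2}XX^\top A^{1/2}-z)^{-1}$ may be replaced by $-z^{-1}(I+mA)^{-1}$, with vanishing error, in bounded deterministic bilinear forms and in normalized traces against bounded deterministic matrices \cite{RM}.

\subsection{Model assumption}

\begin{assumption}\label{ass}
Fix $\tau\in(0,1)$ and a sequence $\epsilon_n\to0$. The matrices $A,B,L$ are deterministic, and the following hold.
\begin{itemize}
\item[(i)] (Distribution.) The entries of $X,v_1,\dots,v_r$ are independent $N(0,1/n)$.
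\item[(ii)] (Size.) The ratio $p/n$ and the eigenvalues of $A$ and $B$ lie in $[\tau,\tau^{-1}]$. Also $r\le\tau^{-1}$ and $\|L\|_F\le\tau^{-1}$.
\item[(iii)] ($B$ is not scalar.) $n^{-1}\tr B^{-1}=1$ and $n^{-1}\tr B^{-2}\ge1+\tau$.
\item[(iv)] (Short-range dependence.) $\max_j\sum_{k:|k-j|>n^{1/4}}|B_{jk}|\le\epsilon_n$.
\item[(v)] (Limits.) The number $r$ is fixed and $p/n\to\beta$. The ESDs of $A$ and $B^{-1}$ converge to $\rho_A$ and $\rho_H$. There is an $r\times r$ matrix measure $\sigma$ with $L^\top f(A)L\to\int f\,d\sigma$ for all continuous $f$.
\end{itemize}
\end{assumption}

The first condition in (iii) only fixes the scale shared by $A$ and $B$. Condition (iv) allows heteroscedastic samples and stationary samples with summable autocovariance. It is used only to estimate $B$ in operator norm. Every sequence satisfying (i)--(iv) has a subsequence satisfying (v). The measure $\sigma$ describes the alignment of the signal with the noise. In the model of \cite{SW}, where $\ell_i=d_iu_i$ with isotropic random $u_i$, we condition on the $u_i$ and get $\sigma=\operatorname{diag}(d_i^2)\rho_A$.

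\subsection{Spectral measures of the signal}
Set
\[
H=B^{-1},\qquad w_i=H^{1/2}v_i,\qquad Y=\wt SH^{1/2}=\sum_i\ell_iw_i^\top+A^{1/2}X,\qquad W=Y^\top Y,
\]
and
\[
s^2=\int(h-1)^2d\rho_H(h)\ge\tau,\qquad D(z)=\int\frac{d\sigma(a)}{1+am(z)},\qquad\Theta=(I+mD)^{-1}.
\]

\begin{lemma}\label{lem_limits}
Under Assumption \ref{ass}, the ESD of $W$ converges to $\mu$. For continuous $f$,
\[
\ip{f(W)w}{w}\to\int f\,d\nu,\quad\ip{Yf(W)w}{\ell}\to\int f\,d\kappa,\quad\ip{f(YY^\top)\ell}{\ell}\to\int f\,d\omega,
\]
where the symmetric matrix measures $\nu,\kappa,\omega$ have Stieltjes transforms $m\Theta$, $I-\Theta$ and $-D\Theta/z$. We have $d\nu=\Omega\,d\mu$ on $U_0$ and $d\kappa=\Lambda\,d\mu$ on $U$, where
\[
\Omega=\frac{\im(m\Theta)}{\im m},\quad\Lambda=-\frac{\im\Theta}{\im m}\quad\text{on }U,\qquad\Omega(0)=\Big(I+\int a^{-1}d\sigma\Big)^{-1}\quad\text{if }\beta<1.
\]
Moreover, $\Omega$ is positive definite and $\Omega^{-1}$ is bounded on $U_0$.
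\end{lemma}

For $r=1$, $\Omega(\lambda)/n$ is the average squared overlap of $w$ with the eigenvectors of $W$ near $\lambda$. Each overlap is tiny, in line with the delocalization theorem of \cite{SW}. What we exploit is that they vary with $\lambda$.

\section{Main results}\label{sec_main}

\subsection{The optimal risk}
For a positive semidefinite $r\times r$ matrix $\gamma$, define
\begin{align*}
\Psi_W(\gamma)&=\Big(\int(\Omega^{-1}+\gamma)^{-1}d\mu\Big)^{-1}-I-\gamma,\\
\Psi_H(\gamma)&=\Big(\int(h^{-1}I+\gamma)^{-1}d\rho_H(h)\Big)^{-1}-I-\gamma.
\end{align*}
By Lemma \ref{lem_fixed}, the system
\begin{equation}\label{fixed}
\gamma_2=\Psi_W(\gamma_1),\qquad\gamma_1=\Psi_H(\gamma_2)
\end{equation}
has a largest positive semidefinite solution. From now on $(\gamma_1,\gamma_2)$ denotes this solution, and $G=(I+\gamma_1+\gamma_2)^{-1}$. Put
\begin{align}
Q&=\omega\big((0,\infty)\setminus U\big)+\int_U\lambda^{-1}\Lambda(I+\gamma_1\Omega)^{-1}\gamma_1\Lambda\,d\mu(\lambda),\label{defQ}\\
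\cR_*&=\tr\sigma(\R)-\tr(QG\gamma_2).\label{defR}
\end{align}
The term $\tr\sigma(\R)$ is the limiting risk of the zero estimator. The first term of $Q$ comes from outliers and the second from the bulk.

An estimator is \emph{left equivariant} if $\wh S(R\wt S)=R\wh S(\wt S)$ for all $R\in O(p)$. Every singular value shrinker is left equivariant, with or without a weighting of the samples. Let $dR$ be the Haar probability measure on $O(p)$.

\begin{theorem}\label{thm_lower}
Suppose Assumption \ref{ass} holds. For every sequence of estimators, which may depend on $(A,B,L)$,
\[
\liminf_{n\to\infty}\int\E_{RAR^\top,\,B,\,RL}\|\wh S-S\|_F^2\,dR\ \ge\ \cR_*.
\]
In particular, every left equivariant estimator satisfies $\liminf_n\E_{A,B,L}\|\wh S-S\|_F^2\ge\cR_*$.
\end{theorem}

\begin{theorem}\label{thm_upper}
There is a left equivariant estimator $\wh S_*$, depending only on the data, $\tau$ and $(\epsilon_n)$, such that under Assumption \ref{ass}
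\[
\lim_{n\to\infty}\E_{A,B,L}\|\wh S_*-S\|_F^2=\cR_*.
\]
It uses $O(\log n)$ matrix products and singular value decompositions of size $O(n)$.
\end{theorem}

Thus $\cR_*$ is the limiting minimax risk over each orbit $\{(RAR^\top,RL):R\in O(p)\}$, and one estimator is asymptotically minimax over all orbits at once.

Theorem \ref{thm_upper} fails if $B=I$ is allowed. The samples are then independent $N(0,(A+LL^\top)/n)$, so $(I,L)$ and $(I+LL^\top,0)$ give the same data. An optimal estimator must tend to zero in the second model. In the first model, shrinkage beats the zero estimator as soon as $\lim\|L\|^2>\sqrt\beta$ \cite{GD}.

\subsection{The phase transition}
If $\nu(U_0^c)=0$ and $\Omega\in L^2(\mu)$, let $\chi^2$ be the norm of the map
\[
C\mapsto\int(\Omega-I)C(\Omega-I)\,d\mu
\]
on symmetric matrices with the Frobenius norm. Otherwise put $\chi^2=\infty$. For $r=1$ this is the $\chi^2$ divergence of $\nu$ from $\mu$. Likewise, $s^2$ is the $\chi^2$ divergence from $\rho_H$ of $h\,d\rho_H$, which is the spectral measure of $w$ with respect to $H$.

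\begin{theorem}\label{thm_phase}
Under Assumption \ref{ass}, $\cR_*<\tr\sigma(\R)$ if and only if $s^2\chi^2>1$.
\end{theorem}

As a check, take $A=I$, $r=1$ and $\|\ell\|^2=\theta<\sqrt\beta$. Then
\[
\Omega(\lambda)=\frac{\beta+\theta}{(1+\theta)(\beta+\theta)-\theta\lambda},\qquad\chi^2=\frac{\theta^2}{\beta-\theta^2}.
\]
The condition becomes $\theta^2(1+s^2)>\beta$. This is the threshold for known covariances \cite{HYFB,ZM}, as it should be, since rotations do not change $A=I$.

\begin{corollary}\label{cor}
Suppose Assumption \ref{ass} holds.
\begin{itemize}
\item[(a)] Let $\beta<1$ and $\theta=\lim\|L^\top A^{-1}L\|$. Then $\cR_*<\tr\sigma(\R)$ whenever
\[
\Big(\frac{\theta}{1+\theta}\Big)^2s^2>\frac{\beta}{1-\beta}.
\]
In the model of \cite{SW}, $\theta=d_1^2\int a^{-1}d\rho_A$.
\item[(b)] The threshold $\alpha$ of \cite{SW} satisfies
\[
\liminf_n\alpha^2\ge\frac{\beta}{1+\sqrt\beta}\int a\,d\rho_A\int h^{-1}d\rho_H.
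\]
\end{itemize}
\end{corollary}

For example, let $\beta=1/4$, let $\rho_H$ be uniform on $\{0.1,1.9\}$, and let $\rho_A$ be uniform on $[\varepsilon,1]$. Then $\liminf\alpha^2>0.4$ for every $\varepsilon$. Yet $\wh S_*$ beats the zero estimator as soon as $d_1^2\ge2/\log(1/\varepsilon)$.

\section{Proposed algorithm}\label{sec_alg}

The algorithm looks for tuples that are almost fixed by a product $g(H)f(W)$ of centered functions. It builds candidate estimators from them and selects one by an estimate of the loss. Throughout, functions of $W$ are considered on $[0,10\tau^{-2}]$ and functions of $H$ on $[\tau/2,2/\tau]$. These intervals contain the spectra with high probability.

\begin{definition}\label{def_adm}
Let $f,g$ take values in the symmetric $q\times q$ matrices, and write $\Phi_f(C)=\int fCf\,d\mu$ and $\Phi_g(C)=\int gCg\,d\rho_H$. The pair $(f,g)$ is \emph{$K$-admissible} if $\int f\,d\mu=\int g\,d\rho_H=0$ and there are symmetric $C_1,C_2$ such that
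\[
\Phi_f(C_1)\le C_2-K^{-1}I,\qquad\Phi_g(C_2)\le C_1-K^{-1}I,
\]
and all eigenvalues of $I+f$, $I+g$, $C_1$ and $C_2$ lie in $[K^{-1},K]$.
\end{definition}

For each integer $K\ge1$ we use small constants $\delta_K\ll\varepsilon_K$ that depend only on $K$ and $\tau$. They are chosen in Appendix \ref{sec_upper}, together with a slowly increasing sequence $K_n\to\infty$.

\subsection{Step 1: estimate $B$}
Set to zero the entries of $\wt S^\top\wt S$ with $|j-k|>n^{1/4}$. If the result is not positive definite, output $0$. Otherwise rescale it to a matrix $\wh B$ with $\tr\wh B^{-1}=n$. In Steps 2 and 3, $H,Y,W$ are formed from $\wh B$. The measures $\mu$ and $\rho_H$ are replaced by the ESDs of $W$ and $H$, also in $s^2$ and in Definition \ref{def_adm}.

\subsection{Step 2: form the candidates of level $K$}
Let $q\le\tau^{-1}$. Let $f,g,\phi,\psi$ range over the $q\times q$ matrix polynomials of degree at most $K$ with coefficients in $\delta_K\mathbb Z\cap[-K,K]$, with $f,g$ symmetric. Subtract from $f$ and $g$ their means, and keep the pair if it is $K$-admissible.

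Let $\mathcal E\subset(\R^n)^q$ be the span of the right singular vectors of $I-g(H)f(W)$ with singular value at most $\varepsilon_K$. Discard the pair if $\dim\mathcal E>\tau^{-2}$. For each $x$ in an $\varepsilon_K$-net of the ball of radius $K$ in $\mathcal E$, form
\begin{equation}\label{cand}
\wh S=\sum_{i=1}^q\big(Y\phi(W)x\big)_i\,\big(H^{-1/2}\psi(H)f(W)x\big)_i^\top.
\end{equation}
The zero matrix, with $x=0$, is a candidate at every level.

\subsection{Step 3: estimate the loss and select}
Define polynomials by
\begin{equation}\label{kpoly}
k_0=1,\qquad k_{j+1}(\lambda)=\lambda k_j(\lambda)-\int\lambda k_j\,d\mu.
\end{equation}
Let $\phi^\sharp$ be obtained from $\phi$ by replacing each monomial $\lambda^j$ with $k_{j+1}$, and let $\bar\psi=\int\psi\,d\rho_H$. To the candidate \eqref{cand} assign
\begin{equation}\label{riskest}
\wh\cR=\|\wh S\|_F^2-\frac{2}{s^2}\tr\big\langle\phi^\sharp(W)x,\ (H-I)\bar\psi f(W)x\big\rangle.
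\end{equation}
This estimates $\|\wh S-S\|_F^2-\|S\|_F^2$, and it involves neither $A$ nor $L$. Choose the candidate that minimizes $\wh\cR+1/K$ over all levels $K\le K_n$. Its projection on the Frobenius ball of radius $2/\tau$ is $\wh S_*$.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}

\section{Background knowledge}

Assumption \ref{ass} is in force from now on. Functions of $W$ are extended boundedly outside their interval. The inner products below are then bounded by polynomials in $\|X\|$ and $\|v\|$, so their convergence in probability implies convergence of all moments.

\subsection{Spectral measures}
Let $E$ be the projection of $\R^n$ on the span of the $w_i$, and let $E^\perp=I-E$. Since $\ip ww\to I$, we have $\|E-\sum_iw_iw_i^\top\|\to0$.

\begin{proof}[Proof of Lemma \ref{lem_limits}]
A perturbation of bounded rank does not change the limiting ESD. We may condition on $w$ and orthonormalize it, which changes $Y$ by $o(1)$ in norm. Then
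\begin{equation}\label{split}
YY^\top=Z_0Z_0^\top+\sum_i(Yw_i)(Yw_i)^\top,\qquad Yw=\ell+\mathsf g,
\end{equation}
where $Z_0=A^{1/2}XE^\perp$, and the $\mathsf g_i\sim N(0,A/n)$ are independent of each other and of $Z_0$. Put $R_0=(Z_0Z_0^\top-z)^{-1}$. The facts recalled in Section \ref{sec_prelim}, together with \eqref{MP}, give
\[
\ip{R_0\ell}{\ell}\to-D/z,\qquad\ip{R_0\ell}{\mathsf g}\to0,\qquad I+\ip{R_0\mathsf g}{\mathsf g}\to-I/(zm).
\]
Hence $M_0:=I+\ip{R_0Yw}{Yw}\to-\Theta^{-1}/(zm)$. By the Schur complement formula, $\ip{(W-z)^{-1}w}{w}=-z^{-1}M_0^{-1}\to m\Theta$. By the Woodbury formula,
\[
\ip{\ell}{(YY^\top-z)^{-1}Yw}\to mD\Theta=I-\Theta,\qquad\ip{\ell}{(YY^\top-z)^{-1}\ell}\to-D\Theta/z.
\]
This proves the three limits, provided that $\Theta$ exists.

To see that it does, write $(m\Theta)^{-1}=m^{-1}I+D=\int(m+b)^{-1}d\sigma'(b)$. Here $\sigma'$ is $I\delta_0$ plus the image of $a^{-1}d\sigma(a)$ under $b=1/a$. The imaginary part is negative definite when $\im m>0$. So $\Theta$ exists and is continuous up to $U$, and Stieltjes inversion gives the densities. On $U$,
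\[
\Omega=(m\Theta)^*\Big(\int|m+b|^{-2}d\sigma'(b)\Big)(m\Theta)\ge\|\sigma'(\R)\|^{-1}I
\]
by the Cauchy--Schwarz inequality. If $\beta<1$, then $-zm\to1-\beta$ and $mD\to\int a^{-1}d\sigma$ as $z\to0$, which gives $\Omega(0)$.
\end{proof}

\begin{lemma}\label{lem_more}
\begin{itemize}
\item[(a)] With $k_j$ as in \eqref{kpoly}, $\int\lambda^jd\kappa=\int k_{j+1}d\nu$. Also $\kappa(\R)=\sigma(\R)$.
\item[(b)] If $\beta\ne1$, the $\min(p,n)$ singular values of $Y$ are bounded away from zero with high probability.
\item[(c)] Let a subscript $t$ refer to the model with $A-tI$ in place of $A$. Any compact $J_0\subset U$ lies in $U_t$ for small $t$, and $\Omega_t\to\Omega$ and $\Lambda_t\to\Lambda$ uniformly on $J_0$ as $t\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The recursion \eqref{kpoly} says that $\sum_jk_j(\lambda)z^{-j}=(\lambda-z)^{-1}/m(z)$. Integrating against $\nu$ gives $\Theta$. Now compare coefficients with $\int(\lambda-z)^{-1}d\kappa=I-\Theta=mD\Theta$.

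(b) If $p<n$, use $YY^\top\ge\tau XE^\perp X^\top$. If $p>n$, use $W\ge\tau X^\top\Pi X$, where $\Pi$ projects off the range of $A^{-1/2}L$. Both lower bounds are Wishart matrices with aspect ratio away from one.

(c) Let $\lambda\in U$. The right side of \eqref{MP} is a nonconstant analytic function of $m\in\mathbb C^+$, and it depends continuously on $t$. By Rouch\'e's theorem, for $(t,z)$ near $(0,\lambda)$ the equation has a root near $m(\lambda)$. For $z\in\mathbb C^+$ this root is $m_t(z)$, by uniqueness. So $m_t(z)$ is jointly continuous at $(0,\lambda)$, and the claim follows by compactness.
\end{proof}

\subsection{A limiting Hilbert space}
A \emph{letter} is a matrix $f(W)$ with $\int f\,d\mu=0$, or a matrix $g(H)$ with $\int g\,d\rho_H=0$, where $f,g$ are continuous and scalar. Put $\mathsf e(f(W))=\int f\,d\nu$ and $\mathsf e(g(H))=(\int hg\,d\rho_H)I$. A \emph{word} is a possibly empty product of letters of alternating types.

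\begin{lemma}\label{lem_product}
For every word, $\ip{w}{T_1\cdots T_kw}\to\mathsf e(T_1)\cdots\mathsf e(T_k)$. If the word is empty or $T_1$ is a function of $H$, then for continuous $f$
\[
\ip{\ell}{Yf(W)T_1\cdots T_kw}\to\Big(\int f\,d\kappa\Big)\mathsf e(T_1)\cdots\mathsf e(T_k).
\]
\end{lemma}

\begin{proof}
Insert $I=E+E^\perp$ between consecutive factors, counting $Yf(W)$ as one factor. The term that contains only $E$ gives the stated limit. Given $w$, the law of $Y$ is unchanged by right multiplication with an independent Haar orthogonal transformation $O$ of the range of $E^\perp$. After this substitution, every other term contains a factor
\[
b^\top O^{e_j}M_jO^{e_{j-1}}\cdots M_1O^{e_0}b',\qquad j\ge0.
\]
The exponents $e_i=\pm1$ alternate. The vectors $b,b'$ and the matrices $M_i$ are bounded and independent of $O$, and $\tr M_i=o(n)$.

Evaluate this factor from the right, revealing $O$ one direction at a time. At each stage we know orthonormal systems $(u_i)$ and $(u_i')$ with $Ou_i=u_i'$. To apply $O$ to a vector, append to the first system its normalized component orthogonal to that system. The image of this new direction is uniform on the sphere orthogonal to the $u_i'$. Up to $o(1)$, it is therefore a new independent $N(0,I/n)$ vector, and we call it fresh. Treat $O^{-1}$ symmetrically. Each pair $(u_i,u_i')$ then has exactly one fresh member.

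We claim that after each application of $O^{\pm1}$, the current vector is a bounded combination of fresh vectors, up to $o(1)$. Indeed, multiplying such a combination by $M_i$ makes it asymptotically orthogonal to all fresh vectors, because $\tr M_i=o(n)$. Its expansion in the next step thus involves only non-fresh members, whose partners are fresh. Fresh vectors are asymptotically orthogonal to $b$, so the factor tends to zero.
\end{proof}

Let $\cH_0$ be the span of the sequences $Tw_i$, with $T$ a word, and give it the limiting inner product. Let $\cH$ be its Hilbert space completion. Then $W$ and $H$ act on $\cH$ as bounded self-adjoint operators. Define $\cH'$ in the same way from the vectors $f(YY^\top)\ell_i$ and $Yx$, $x\in\cH_0$. The map $Y:\cH\to\cH'$ is bounded.

Let $\cM_W\subset\cH$ be the closed span of the $Tw_i$ with $T$ empty or beginning with a function of $H$. Define $\cM_H$ with the two types exchanged. For a tuple $x$ put $x^\circ=x-\ip xww$. Let $\cM_W^\circ$ and $\cM_H^\circ$ be the parts of $\cM_W$ and $\cM_H$ orthogonal to all $w_i$. Lemma \ref{lem_product} gives the orthogonal decomposition
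\begin{equation}\label{decomp}
\cH=\operatorname{span}(w_1,\dots,w_r)\oplus\cM_W^\circ\oplus\cM_H^\circ.
\end{equation}
For tuples $x,x'$ in $\cM_W$, with $c=\ip xw$ and $c'=\ip{x'}w$, it also gives
\begin{align}
\ip{f(W)x}{f'(W)x'}&=\int f\,\big(c\,d\nu\,c'^\top+\ip{x^\circ}{x'^\circ}\,d\mu\big)f'^\top,\label{gram}\\
\ip{Yf(W)x}{\ell}&=\int fc\,d\kappa.\label{gramL}
\end{align}
To verify \eqref{gram}, write each scalar function as a constant plus a letter. For tuples in $\cM_H$, the analogue of \eqref{gram} holds with $(H,\,hI\,d\rho_H,\,d\rho_H)$ in place of $(W,d\nu,d\mu)$.

The vectors $f(W)x$ with $x\in\cM_W$ span a dense subspace of $\cH$. So all spectral measures of $W$ are absolutely continuous with respect to $\mu+\tr\nu$, and the formulas extend to bounded Borel functions. A centered $f(W)$ maps $\cM_W$ into $\cM_H$, and $\cM_W^\circ$ into $\cM_H^\circ$. For symmetric $f$ and a tuple $x$ in $\cM_W^\circ$,
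\begin{equation}\label{isom}
\ip{f(W)x}{f(W)x}=\Phi_f(\ip xx),
\end{equation}
and on $\cM_W^\circ$ these statements extend to $f\in L^2(\mu)$. The same facts hold with $W$ and $H$ exchanged.

\section{The fixed point equation}

Write $F_\gamma=(\Omega^{-1}+\gamma)^{-1}$ and $G_\gamma=\int F_\gamma\,d\mu$. For $e\in\R^r$, the number $e^\top G_\gamma^{-1}e$ is the minimum of $\int u^\top F_\gamma^{-1}u\,d\mu$ over functions $u$ with $\int u\,d\mu=e$. The unique minimizer is $u=F_\gamma G_\gamma^{-1}e$. Since $\int\Omega\,d\mu+\nu(U_0^c)=I$, this can be rewritten as
\begin{multline}\label{var}
e^\top\Psi_W(\gamma)e=e^\top\nu(U_0^c)e\\
+\min_{\int u\,d\mu=e}\int\big[(u-\Omega e)^\top\Omega^{-1}(u-\Omega e)+(u-e)^\top\gamma(u-e)\big]d\mu.
\end{multline}
Hence $\Psi_W$ is nonnegative and increasing. It is bounded, by the choice $u=e$, and it is continuous by dominated convergence. Inserting the minimizer in \eqref{var} shows that
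\begin{equation}\label{stab}
\Delta^W_\gamma(\gamma)\le\Psi_W(\gamma),\qquad\Delta^W_\gamma(C):=G_\gamma^{-1}\int(F_\gamma-G_\gamma)C(F_\gamma-G_\gamma)\,d\mu\ G_\gamma^{-1}.
\end{equation}

All of this holds for $\Psi_H$, with $(hI,\rho_H)$ in place of $(\Omega,\mu)$ and with no singular term. Moreover, $\Psi_H$ acts on the eigenvalues of its argument, and $\Psi_H(0)=0$. For a scalar $t>0$, the minimizer is proportional to $h/(1+th)$. Since $\rho_H$ is not a point mass, the minimizer differs from both $1$ and $h$. Therefore
\begin{equation}\label{strict}
0<\Delta_t^H(t)<\Psi_H(t)<s^2t\qquad(t>0).
\end{equation}

\begin{lemma}\label{lem_fixed}
The system \eqref{fixed} has a largest solution. It has the following properties.
\begin{itemize}
\item[(a)] The matrices $\gamma_1,\gamma_2$ commute and have the same kernel $\cK$. The measure $\nu$ is block diagonal for $\cK^\perp\oplus\cK$, and $\nu(U_0^c)$ vanishes on $\cK$.
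\item[(b)] $\gamma_1=0$ if and only if $s^2\chi^2\le1$.
\item[(c)] The $\cK$ block of $\nu$ satisfies $s^2\chi^2\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
The iterates of $\Psi_H\circ\Psi_W$, started at a large multiple of $I$, decrease to the largest fixed point.

(a) The first claim follows from $\gamma_1=\Psi_H(\gamma_2)$ and \eqref{strict}. For $e\in\cK$, every term of \eqref{var} with $\gamma=\gamma_1$ vanishes. Thus $\nu(U_0^c)e=0$ and $\gamma_1\Omega e=0$ almost everywhere.

(b) Suppose that $s^2\chi^2\le1$. The choice $u=\Omega e$ gives $\gamma_2\le\Phi_{\Omega-I}(\gamma_1)$. If $\gamma_1\ne0$, then \eqref{strict} yields $\|\gamma_1\|_F<s^2\|\gamma_2\|_F\le s^2\chi^2\|\gamma_1\|_F$, which is impossible.

Conversely, let $\gamma_1=0$, so that $\nu(U_0^c)=0$. Let $\gamma^\epsilon>0$ be the largest fixed point of $\Psi_H\circ\Psi_W+\epsilon I$. As $\epsilon\downarrow0$ it decreases to a fixed point of $\Psi_H\circ\Psi_W$, hence to $0$. By \eqref{stab}, the positive map $\Delta^H_{\Psi_W(\gamma^\epsilon)}\Delta^W_{\gamma^\epsilon}$ sends $\gamma^\epsilon$ to a matrix that is at most $\gamma^\epsilon$. This remains true if the integral in $\Delta^W$ is restricted to $\{\|\Omega\|\le M\}$. The restricted map therefore has spectral radius at most one. As $\epsilon\to0$ it converges to the self-adjoint map
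\[
C\mapsto s^2\int_{\|\Omega\|\le M}(\Omega-I)C(\Omega-I)\,d\mu,
\]
whose norm is thus at most one. Letting $M\to\infty$ gives $\Omega\in L^2(\mu)$ and $s^2\chi^2\le1$.

(c) Both maps preserve block diagonal matrices. By maximality, the largest solution for the $\cK$ block is zero. Now apply (b) to this block.
\end{proof}

Applying the same orthogonal $r\times r$ matrix to the tuples $\ell$ and $v$ does not change the model. So we assume that $\cK^\perp$ is spanned by the first $q_*$ coordinates. We call the two blocks upper and lower.

\section{Fixed vectors of $g(H)f(W)$}

In this section $N=g(H)f(W)$, and $C_K$ denotes constants that depend only on $K$ and $\tau$.

\begin{lemma}\label{lem_contract}
In (a) and (b), let $(f,g)$ be a $K$-admissible pair of Borel functions.
\begin{itemize}
\item[(a)] Every $x\in\cH^q$ satisfies $\dist(x,\cM_W^q)\le C_K\|x-Nx\|$.
\item[(b)] Suppose that the $q\times r$ matrices $c,c'$ satisfy
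\begin{equation}\label{lin}
c'=\int fc\,d\nu,\qquad c=\int hgc'\,d\rho_H.
\end{equation}
Then there is a unique $x\in\cM_W^q$ with $Nx=x$ and $\ip xw=c$, namely
\begin{equation}\label{series}
x=cw+\sum_{j\ge0}N^j(N-I)cw.
\end{equation}
\item[(c)] Suppose only that $f\in L^2(\mu)$ and $g\in L^\infty(\rho_H)$ are symmetric and centered, and that $(\Phi_f\Phi_g)^j(I)$ is bounded in $j$. If $x,x'\in\cH^q$ satisfy $x'=f(W)x$ and $x=g(H)x'$, then $x\in\cM_W^q$ and $x'\in\cM_H^q$.
\end{itemize}
\end{lemma}

\begin{proof}
Admissibility gives $\Phi_f(C_1)\le(1-K^{-2})C_2$ and $\Phi_g(C_2)\le(1-K^{-2})C_1$. By \eqref{isom}, $N^j$ has norm at most $C_K(1-K^{-2})^j$ on the invariant subspace $(\cM_W^\circ)^q$. The same bound holds for the powers of $N^*=f(W)g(H)$ on $(\cM_H^\circ)^q$.

Every $u\in(\cM_H^\circ)^q$ is therefore of the form $(I-N^*)u'$ with $\|u'\|\le C_K\|u\|$. With \eqref{decomp}, this proves (a). Condition \eqref{lin} gives $(N-I)cw\in(\cM_W^\circ)^q$, which proves (b).

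For (c), let $u\in(\cM_H^\circ)^q$ and $u_j=(f(W)g(H))^ju$. The sequence $u_j$ is bounded by \eqref{isom}, and $\tr\ip xu=\tr\ip x{u_j}$. The components of $u_j$ are orthogonal to $Tw_i$ for every word $T$ with at most $2j$ letters. Indeed, if $T$ is empty or the leading letters have different types, this follows from \eqref{decomp}. Otherwise \eqref{gram} removes one letter from each side. Hence $u_j\to0$ weakly, and $x\perp(\cM_H^\circ)^q$. Finally, $\tr\ip{x'}{u'}=\tr\ip x{f(W)u'}=0$ for $u'\in(\cM_W^\circ)^q$.
\end{proof}

The next lemma shows that, for finite $n$, the noise creates no further almost fixed vectors. We use the strong convergence theorem of Schultz \cite{Sch}: the norm of any polynomial in independent GOE matrices converges almost surely to its norm in free semicircular elements. The theorem extends to matrix coefficients of fixed size \cite[Proposition 7.3]{Male}, and to continuous functions by uniform approximation.

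\begin{lemma}\label{lem_rigid}
Let $(f,g)$ be continuous and $K$-admissible, and let $\epsilon>0$. There are $e_1,\dots,e_{qr}\in\cH_0^q$ such that, with high probability, all $x\in(\R^n)^q$ satisfy
\[
\Big\|x-\sum_jt_j(x)e_j\Big\|\le C_K\|x-Nx\|+\epsilon\|x\|.
\]
Here the $t_j$ are random linear functionals of norm at most $C_K$. In particular, $I-N$ has at most $qr$ singular values below $1/(2C_K)$, with high probability.
\end{lemma}

\begin{proof}
Put $M=(I+f(W))^{-1}+(I+g(H))^{-1}-I$. We first show that, with high probability,
\begin{equation}\label{gap}
E^\perp ME^\perp\ge C_K^{-1}E^\perp.
\end{equation}

\textbf{Step I. An inequality for free variables.} This is a form of Lehner's bound \cite{Leh}. Let $\mathsf a,\mathsf b$ be continuous, positive definite matrix functions of two free variables, with expectation $\mathsf E$. Suppose that $(\mathsf E\mathsf a^{-1})^{-1}\ge C_0$ and $(\mathsf E\mathsf b^{-1})^{-1}\ge C_0$ for a constant matrix $C_0\ge0$. We claim that $\mathsf a+\mathsf b\ge C_0$.

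Decompose the free product space as $\R\oplus\mathcal F_1\oplus\mathcal F_2$ according to the leading letter, and let $\Pi_0,\Pi_1,\Pi_2$ be the projections. The space is isomorphic to $L^2\otimes(\R\oplus\mathcal F_2)$, with the first variable acting on $L^2$. The minimum principle stated before \eqref{var} then gives $\mathsf a\ge(\Pi_0+\Pi_2)\otimes C_0$. Similarly $\mathsf b\ge(\Pi_0+\Pi_1)\otimes C_0$. Adding the two bounds proves the claim.

\textbf{Step II. Proof of \eqref{gap}.} Take $\mathsf a=(I+f)^{-1}-tC_1$ and $\mathsf b=(I+g)^{-1}-tC_2$. Then
\[
\int\mathsf a^{-1}d\mu=I+t\big(C_1+\Phi_f(C_1)\big)+O(C_Kt^2),
\]
and similarly for $\mathsf b$. For a small $t=t(K)$, both $(\int\mathsf a^{-1}d\mu)^{-1}$ and $(\int\mathsf b^{-1}d\rho_H)^{-1}$ strictly exceed
\[
C_0=I-t(C_1+C_2)+tI/(2K)>0,
\]
and $\mathsf a,\mathsf b\ge2c_0I$ with $c_0=1/(4K)$.

Partition the spectral interval of $W$ into short intervals $J$, with no atom of $\mu$ at a point of division. Choose constant matrices $\mathsf a_J$ close to $\mathsf a$ on $J$, with $c_0I\le\mathsf a_J\le\mathsf a$ there. Let $\Pi_J'$ project on the vectors in the range of $1_J(W)$ that are orthogonal to all $w_i$. Its rank is $n\mu(J)+o(n)$, and
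\[
E^\perp\mathsf a(W)E^\perp\ge c_0E^\perp+\sum_J\Pi_J'\otimes(\mathsf a_J-c_0I).
\]
For $\mu(J)>0$, choose continuous functions $0\le\varphi_J\le1$ with disjoint supports. We require that the support of $\varphi_J$ has semicircle measure less than $\mu(J)$, while its semicircle mean is close to $\mu(J)$. Put $\wt{\mathsf a}=c_0I+\sum_J\varphi_J\,(\mathsf a_J-c_0I)$, and define $\wt{\mathsf b}$ likewise. For fine enough choices, $\wt{\mathsf a}$ and $\wt{\mathsf b}$ satisfy the hypothesis of Step I.

Given $w$, the law of $W$ is invariant under orthogonal transformations of the range of $E^\perp$. We may therefore conjugate the two compressions by independent Haar transformations, without changing the law of the spectrum of $E^\perp ME^\perp$. For a GOE matrix $\mathsf G$, the rank of $\varphi_J(\mathsf G)$ is below that of $\Pi_J'$ with high probability. So the two compressions can be coupled with independent GOE matrices so that, with high probability, they dominate $\wt{\mathsf a}(\mathsf G_1)$ and $\wt{\mathsf b}(\mathsf G_2)$. Step I and strong convergence give $E^\perp(\mathsf a(W)+\mathsf b(H)-C_0)E^\perp\ge-o(1)$. Since $M=\mathsf a(W)+\mathsf b(H)-C_0+tI/(2K)$, this proves \eqref{gap}.

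\textbf{Step III. Conclusion.} Let $y=(I+f(W))x$. Then $My=(I+g(H))^{-1}(x-Nx)$. Put $M'=E^\perp ME^\perp+E$. We have $M'E^\perp y=E^\perp My-E^\perp MEy$, and hence
\[
x=(I+f(W))^{-1}\big(I-M'^{-1}E^\perp M\big)Ey+O(C_K\|x-Nx\|).
\]
By \eqref{gap}, $M'^{-1}$ is uniformly close to a fixed polynomial in $M'$. The tuple $Ey$ is a linear combination of the $qr$ tuples that have some $w_i$ in one position and zeros elsewhere. Finally, $E$ maps each element of $\cH_0$ to a deterministic combination of the $w_i$, up to $o(1)$. This produces the $e_j$.
\end{proof}

We now define the optimal pair. Let $F=(\Omega^{-1}+\gamma_1)^{-1}$ on $U_0$, and let $F$ be the pseudo-inverse of $\gamma_1$ off $U_0$. Put
\[
f_*=G^{-1/2}FG^{-1/2}-I,\qquad g_*=G^{-1/2}(h^{-1}I+\gamma_2)^{-1}G^{-1/2}-I.
\]
These functions are block diagonal, and they are centered by \eqref{fixed}.

\begin{lemma}\label{lem_opt}
The sequence $(\Phi_{f_*}\Phi_{g_*})^j(I)$ is bounded. Suppose that $q_*\ge1$. Then the upper blocks of $(f_*,g_*)$ form an admissible pair. This pair has a unique fixed tuple $x_*\in\cM_W^{q_*}$ for which $\ip{x_*}w$ consists of the first $q_*$ rows of $G^{1/2}\gamma_1$. Moreover, there are admissible polynomial pairs $(f_k,g_k)$, with fixed tuples $x_k$, such that $x_k\to x_*$ and $f_k(W)x_k\to f_*(W)x_*$.
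\end{lemma}

\begin{proof}
The lower blocks are $\Omega-I$ and $(h-1)I$ almost everywhere. There $\Phi_{f_*}\Phi_{g_*}$ has norm at most one, by Lemma \ref{lem_fixed}(c).

On the upper block, $\gamma_1$ and $\gamma_2$ are positive definite and $\Omega^{-1}$ is bounded. So $I+f_*$ and $I+g_*$ are bounded above and below. With $C_i=G^{1/2}\gamma_iG^{1/2}$, \eqref{stab} and \eqref{strict} give $\Phi_{f_*}(C_1)\le C_2$ and $\Phi_{g_*}(C_2)<C_1$. Enlarging $C_2$ slightly makes both inequalities strict. This proves admissibility, and with it the first claim.

On $U_0$ we have $F\gamma_1\Omega=\Omega-F$, so $\int F\gamma_1\,d\nu=I-G$. In the same way,
\begin{equation}\label{IG}
\int h(h^{-1}I+\gamma_2)^{-1}\gamma_2\,d\rho_H=I-G.
\end{equation}
Hence \eqref{lin} holds for the upper rows $c,c'$ of $G^{1/2}\gamma_1$ and $G^{1/2}\gamma_2$. Lemma \ref{lem_contract}(b) gives $x_*$.

By the theorems of Lusin and Weierstrass, there are symmetric polynomials $f_k\to f_*$ almost everywhere for $\mu+\tr\nu$, with the same bounds up to $o(1)$. Consider the linear map $f\mapsto(\int f\,d\mu,\int fc\,d\nu)$. Its range is finite dimensional, so it is attained on a fixed finite-dimensional space of symmetric polynomials. Adding a vanishing element of that space, we can make $f_k$ exactly centered and make it satisfy \eqref{lin} exactly. Do the same for $g_k$. For large $k$ the pairs are admissible with a common constant, and $f_k(W)$ and $g_k(H)$ converge strongly. The series \eqref{series} converges uniformly in $k$, so $x_k\to x_*$.
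\end{proof}

\section{Vectors that the data cannot see}\label{sec_invisible}

In this section and the next, $(A,L)$ is replaced by $(RAR^\top,RL)$, with $R$ Haar distributed and independent of $X$ and $v$. We keep the notation $\ell$ for the rotated factors. The matrix $B$ is known, so the data are $Y$. None of the limits above changes.

For a sequence $x$ of random vectors, define
\[
\|x\|_{\rm vis}^2=\limsup_n\ \sup_b\ \E(b^\top x)^2=\limsup_n\ \E\big\|\E[xx^\top\mid Y]\big\|,
\]
where $b$ ranges over $Y$-measurable vectors of norm at most one. We call $x$ \emph{invisible} if $\|x\|_{\rm vis}=0$. This seminorm is bounded by the norms of $\cH$ and $\cH'$, so it extends to both spaces. Bounded $Y$-measurable matrices preserve invisibility. The invisible vectors of $\cH$ thus form a closed subspace $\cN$ that is invariant under $W$ and $H$.

Let $\mathcal C\subset\cH'$ be the closed span of the vectors $Yf(W)w_i$, and let $\ell^\perp$ be the component of $\ell$ orthogonal to $\mathcal C$. We set $\Omega^{-1}=0$ off $U_0$.

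\begin{proposition}\label{prop_invisible}
The components of $\big(H^{-1}+\Omega^{-1}(W)-I\big)w$ and of $\ell^\perp$ are invisible.
\end{proposition}

The idea is that rotating singular vectors with nearly equal singular values hardly moves $Y$. A bound on the Fisher information turns this into an approximate symmetry of the likelihood, along which we integrate by parts.

\begin{proof}
Put $\eta=(H^{-1}-I)w$. Since $\int h\,d\rho_H=1$, its components lie in $\cM_W^\circ$.

\textbf{Step I. A bound on the Fisher information.} Fix a small $t_0\le\tau/2$. For $0\le t\le t_0$, let $Y_t$ be the data with $A-tI$ in place of $A$. We may write $Y=Y_t+\sqrt t\,X'$, where $X'$ is an independent copy of $X$. Let $\mathsf p_t(\cdot\mid\ell,w)$ be the conditional density of $Y_t$, and let $\mathsf q_t$ be the density of $R(A-tI)^{1/2}X$. For orthogonal $O_1,O_2$,
\begin{equation}\label{invar}
\mathsf p_t(O_1YO_2^\top\mid O_1\ell,O_2w)=\mathsf p_t(Y\mid\ell,w),\qquad\mathsf q_t(O_1YO_2^\top)=\mathsf q_t(Y).
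\end{equation}

We claim that $\mathsf D(t):=\E\,\mathrm{KL}\big(\mathsf p_t(\cdot\mid\ell,w)\,\|\,\mathsf q_t\big)\le Cn$. Given $\ell$, take an independent uniformly rotated copy of $\ell$, and let $T$ be a product of at most $r$ reflections that maps $\ell$ to this copy. Then $TR$ is Haar distributed given $\ell$. By convexity of the relative entropy, it suffices to compare the Gaussian law with signal and rotation $R$ to the one with no signal and rotation $TR$. The covariances of a column are comparable to $I/n$ and differ by a matrix of rank at most $2r$. So they contribute $O(1)$ per column. The means contribute $O(n\|w\|^2)$ in total. This proves the claim.

As $t$ decreases, $\mathsf p_t$ and $\mathsf q_t$ follow the same heat equation. Both are compact mixtures of nondegenerate Gaussian densities, so de Bruijn's identity applies:
\[
\mathsf D'(t)=\frac1{2n}\E\|\Xi_t\|_F^2,\qquad\Xi_t=\nabla_Y\log\frac{\mathsf p_t(Y\mid\ell,w)}{\mathsf q_t(Y)}\Big|_{Y=Y_t}.
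\]
Hence some $t=t_n\in[0,t_0]$ satisfies
\begin{equation}\label{fisher}
\E\|\Xi_t\|_F^2\le Cn^2/t_0.
\end{equation}
To bound a $\limsup$, we may pass to a subsequence along which $t_n$ converges. Below, $\mu_t,\Omega_t,\Lambda_t$ refer to the limiting value of $t$.

\textbf{Step II. Integration by parts.} Let $J_0\subset U$ be a compact interval, and let $t_0$ be small enough for Lemma \ref{lem_more}(c). Cut $J_0$ into intervals $J$ of length $\delta$. Put $W_t=Y_t^\top Y_t$, $\Pi_J=1_J(W_t)$ and $V_J=Y_tW_t^{-1/2}\Pi_J$. Fix $i$. Take either $x_J=\Pi_Jw_i$ for all $J$, or $x_J=V_J^\top\ell_i$ for all $J$. Let $b$ be a function of $(Y_t,X')$ with $\|b\|\le1$. Define the antisymmetric matrices
\[
\Gamma_J=\frac{\Pi_Jb\,x_J^\top-x_Jb^\top\Pi_J}{\mu_t(J)},\qquad\Gamma=\sum_J\Gamma_J,\qquad\Gamma'=\sum_JV_J\Gamma_JV_J^\top.
\]
For fixed $(Y_t,X')$, consider the vector field $\mathcal V:(\ell,w)\mapsto(\Gamma'\ell,\Gamma w)$. The reference measure is the invariant measure on the orbit of $L$ times Lebesgue measure in $w$. The posterior density is proportional to
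\[
\mathsf p_t(Y_t\mid\ell,w)\exp\Big(-\frac n2\sum_jw_j^\top H^{-1}w_j\Big).
\]
We compute three terms.

\emph{The divergence.} In an orthonormal basis of the range of $\Pi_J$, the $J$th part of $\mathcal V$ is $\mu_t(J)^{-1}\sum_{j<k}(b_jx_k-x_jb_k)\mathcal L_{jk}$. Here $x=x_J$, and $\mathcal L_{jk}$ generates a measure preserving rotation with $\mathcal L_{jk}x_j=x_k$ and $\mathcal L_{jk}x_k=-x_j$. The divergence of this part is therefore $-(\operatorname{rank}\Pi_J-1)\,b^\top x_J/\mu_t(J)$.

\emph{The prior.} Since $\Gamma$ is antisymmetric, the derivative of the exponent along $\mathcal V$ is
\[
-n\sum_j\eta_j^\top\Gamma w_j=-n\sum_{J,j}\frac{(b^\top\Pi_J\eta_j)(x_J^\top w_j)-(\eta_j^\top x_J)(b^\top\Pi_Jw_j)}{\mu_t(J)}.
\]
Given $w$, the law of $x_J$ is invariant under rotations that fix $w$. Since $\ip\eta w\to0$, this gives $\eta_j^\top x_J\to0$. Let $c_{Jj}=\lim x_J^\top w_j/\mu_t(J)$, and put
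\[
u=\sum_J\Big(x_J+\sum_jc_{Jj}\Pi_J\eta_j\Big).
\]
The divergence and the prior term add up to $-n(b^\top u+o(1))$, where the error tends to zero in $L^2$ uniformly in $b$.

\emph{The likelihood.} By \eqref{invar}, $\mathcal V\log\mathsf p_t=-\tr\big(\Xi_t^\top(\Gamma'Y_t-Y_t\Gamma)\big)$. Moreover, $\Gamma'Y_t-Y_t\Gamma=\sum_JV_J[\Gamma_J,W_t^{1/2}]$. The function $\sqrt\lambda$ varies by $O(\delta)$ on $J$. Also $\mu_t(J)\ge c\delta$ and $\|x_J\|^2\le C\delta+o(1)$, with constants depending on $J_0$. Hence
\[
\|\Gamma'Y_t-Y_t\Gamma\|_F^2\le C\delta^2\sum_J\frac{\|\Pi_Jb\|^2\|x_J\|^2}{\mu_t(J)^2}\le C\delta+o(1).
\]

Now integrate by parts against the test function $b^\top u$. For fixed $\delta$, its derivative along $\mathcal V$ has bounded expectation. Dividing by $n$ and using \eqref{fisher}, we obtain, uniformly in $b$,
\begin{equation}\label{ward}
\E(b^\top u)^2=n^{-1}\E\big[b^\top u\ \mathcal V\log\mathsf p_t\big]+o(1)\le C(\delta/t_0)^{1/2}+o(1).
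\end{equation}

\textbf{Step III. Passing to the limit.} Let $\varphi$ be continuous and supported in $J_0$. Every $Y$-measurable $b$ is a function of $(Y_t,X')$, so \eqref{ward} also bounds $\|\varphi(W_t)u\|_{\rm vis}$. The numbers $c_{Jj}$ are averages over $J$ of $(\Omega_t)_{ij}$ in the first case, and of $\lambda^{-1/2}(\Lambda_t)_{ij}$ in the second. Let $\delta\to0$, and then let $t_0\to0$. By Lemma \ref{lem_more}(c) and $\|Y-Y_t\|\le\sqrt{t_0}\,\|X'\|$, the tuples
\begin{equation}\label{ward2}
\varphi(W)\big(w+\Omega(W)\eta\big)\quad\text{and}\quad\varphi(W)\big(Y^\top\ell+\Lambda(W)\eta\big)
\end{equation}
are invisible. This holds for every continuous $\varphi$ with compact support in $U$.

If $\beta<1$, repeat Step II with $t=0$, the single block $J=\{0\}$, $x_J=\Pi_Jw_i$ and $\Gamma'=0$. Lemma \ref{lem_more}(b) separates this block from the rest of the spectrum. The likelihood term vanishes because $Y\Gamma=0$. So the first tuple in \eqref{ward2} is also invisible for $\varphi=1_{\{0\}}$.

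Multiply that tuple by $\Omega^{-1}(W)$ and let $\varphi\uparrow1_{U_0}$. By \eqref{gram}, $\eta$ has no spectral mass off $U_0$. This proves the first assertion.

\textbf{Step IV. The left factors.} Eliminate $\eta$ from \eqref{ward2} and multiply by $YW^{-1}$. We find that
\begin{equation}\label{lperp}
\varphi(YY^\top)\ell-Y\big(\lambda^{-1}\varphi\Lambda\Omega^{-1}\big)(W)\,w
\end{equation}
is invisible. The second term lies in $\mathcal C$, and the difference is orthogonal to $\mathcal C$ by Lemma \ref{lem_limits}. Since $\mathcal C$ is invariant under $YY^\top$, the tuple \eqref{lperp} equals $\varphi(YY^\top)\ell^\perp$.

It remains to treat the spectrum off $U$. By \eqref{split}, $\mathcal C$ is also invariant under $Z_0Z_0^\top$, and the two operators agree on $\mathcal C^\perp$. The projection of $\mathsf g$ on $\mathcal C^\perp$ is $-\ell^\perp$. So the spectral measure of $\ell_i^\perp$ for $YY^\top$ is dominated by that of $\mathsf g_i$ for $Z_0Z_0^\top$. By independence, the latter is at most $\tau^{-1}\big(\mu|_U+(\beta-1)_+\delta_0\big)$.

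If $\beta>1$, the part of $\ell^\perp$ at zero is the projection of $\ell$ on $\ker Y^\top$, by Lemma \ref{lem_more}(b). Given $Y$, this projection is rotation invariant in a space of dimension $p-n$, so it is invisible.
\end{proof}

\section{Proofs of Theorems \ref{thm_lower} and \ref{thm_phase} and Corollary \ref{cor}}

Let $P$ be the projection of $\cH$ on $\cN^\perp$. It commutes with $W$ and $H$. Put $y=Pw$ and $\wh v=H^{-1/2}y$. Choose matrix polynomials $\phi_k$ with $Y\phi_k(W)w\to\ell-\ell^\perp$. Since $\|YPx\|\le\|Yx\|$, the limit $\wh\ell=\lim_kY\phi_k(W)y$ exists.

\begin{lemma}\label{lem_identify}
The tuples $\ell-\wh\ell$ and $v-\wh v$ are invisible, and
\[
\ip{\wh\ell}{\wh\ell}=\ip{\wh\ell}{\ell}=Q,\qquad\ip{\wh v}{\wh v}=\ip{\wh v}{v}=G\gamma_2.
\]
The lower components of $y$ vanish. Its upper components are
\begin{equation}\label{yform}
G^{1/2}(I+f_*(W))x_*=G^{1/2}(I+g_*(H))f_*(W)x_*.
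\end{equation}
\end{lemma}

\begin{proof}
Invisibility follows from the definitions and Proposition \ref{prop_invisible}.

\textbf{Step I. The components of $x_*$ lie in $\cN^\perp$.} Let $x_k$ be as in Lemma \ref{lem_opt}, and let $N_k=g_k(H)f_k(W)$. By Lemma \ref{lem_rigid}, the right singular vectors of $I-N_k$ with singular value below a small constant span a $Y$-measurable space of bounded dimension. Since $N_kx_k=x_k$, an element of $\cH_0^{q_*}$ within $\epsilon$ of $x_k$ is within $O(\epsilon)$ of this space. The projection of an invisible tuple on such a space tends to zero. So $x_k\perp\cN^{q_*}$, and the same holds for $x_*$.

\textbf{Step II. Identification of $y$.} Put
\[
\xi=(H^{-1}+\gamma_2)y,\qquad\zeta=(\Omega^{-1}(W)+\gamma_1)y.
\]
Proposition \ref{prop_invisible} gives $\xi+\zeta=G^{-1}y$. By Lemma \ref{lem_fixed}(a), the lower components of $y$ have no spectral mass off $U_0$. Hence $y=F(W)\zeta$, and therefore
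\[
G^{1/2}\xi=f_*(W)G^{1/2}\zeta,\qquad G^{1/2}\zeta=g_*(H)G^{1/2}\xi.
\]
Lemmas \ref{lem_contract}(c) and \ref{lem_opt} show that $\zeta\in\cM_W^r$ and $\xi\in\cM_H^r$.

Let $c=\ip\xi w$ and $\Sigma=\ip{\xi^\circ}{\xi^\circ}$. For every scalar $\varphi$, the tuple $\varphi(H)\xi$ lies in $\cN^\perp$, so $\ip w{\varphi(H)\xi}=\ip y{\varphi(H)\xi}$. By the analogue of \eqref{gram} for $H$, this means that
\[
c^\top+h\gamma_2c^\top=\Sigma+hcc^\top\qquad\text{for }h\in\operatorname{supp}\rho_H.
\]
The support has at least two points. So $c=\Sigma$ is symmetric and $\gamma_2c=c^2$. In particular, $\gamma_2$ commutes with $c$ and equals $c$ on the range of $c$.

Let $e\in\ker c$. Then $\|e^\top\xi\|^2=e^\top(c^2+c)e=0$. As $\ker c$ is invariant under $\gamma_2$, we get $e^\top y=0$, that is, $e^\top w\in\cN$. Step I then gives $\gamma_1e=0$, and hence $\gamma_2e=0$. We conclude that $c=\gamma_2$, and that the lower components of $y$ vanish.

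By \eqref{IG}, $\ip yw=I-G$, so $\ip\zeta w=\gamma_1$. By uniqueness, the upper part of $G^{1/2}\zeta$ is $x_*$. This proves \eqref{yform}.

\textbf{Step III. The Gram matrices.} We have $\ip{\wh v}{\wh v}=\ip{\wh v}v=\ip{H^{-1}y}w=G\gamma_2$.

For $x\in\cM_W^\circ$, the vector $Yf(W)x$ is orthogonal to $\ell$ and to $\mathcal C$, by \eqref{gram} and \eqref{gramL}. Hence $\ell^\perp\perp Y\cH$, and
\begin{equation}\label{lhat}
\ip{Yx}{\ell}=\ip{Yx}{\wh\ell}\qquad(x\in\cN^\perp).
\end{equation}
This gives $\ip{\wh\ell}\ell=\ip{\wh\ell}{\wh\ell}$.

For a Borel set $J$, we have $\ip{1_J(W)y}y=\ip{1_J(W)y}w=\int_JF\gamma_1\,d\nu$. Off $U_0$ this equals $\nu(J)$, so $y$ and $w$ agree there. Consequently $\wh\ell$ and $\ell$ agree on $(0,\infty)\setminus U$, where $\ell^\perp$ has no mass. This gives the first term of \eqref{defQ}. On $U$, \eqref{lperp} shows that $\varphi(YY^\top)\wh\ell=Y(\lambda^{-1}\varphi\Lambda\Omega^{-1})(W)y$. Its Gram matrix is
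\[
\int\varphi^2\lambda^{-1}\Lambda\Omega^{-1}F\gamma_1\Lambda\,d\mu.
\]
Since $\Omega^{-1}F=(I+\gamma_1\Omega)^{-1}$, letting $\varphi\uparrow1_U$ gives the second term. Finally, $\wh\ell$ has no mass at zero, because it lies in the closure of $Y\cH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
The averaged risk is at least the Bayes risk $\E\|S\|_F^2-\E\|\E[S\mid Y]\|_F^2$, and $\E\|S\|_F^2\to\tr\sigma(\R)$. For random vectors $x,x'$, the Cauchy--Schwarz inequality, applied to each coordinate of $x'$, gives
\[
\big\|\E[xx'^\top\mid Y]\big\|_F^2\le\big\|\E[xx^\top\mid Y]\big\|\ \E\big[\|x'\|^2\mid Y\big].
\]
Represent $\wh\ell$ and $\wh v$ by random vectors, up to an error $\epsilon$ in $\cH'$ and $\cH$, and write
\[
S=\sum_i\wh\ell_i\wh v_i^\top+\sum_i(\ell_i-\wh\ell_i)v_i^\top+\sum_i\wh\ell_i(v_i-\wh v_i)^\top.
\]
By Lemma \ref{lem_identify}, the conditional expectations of the last two sums are $O(\epsilon)+o(1)$ in $L^2$. Apply Jensen's inequality to the first sum and let $\epsilon\to0$. We get
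\[
\limsup_n\E\|\E[S\mid Y]\|_F^2\le\tr\big(\ip{\wh\ell}{\wh\ell}\ip{\wh v}{\wh v}\big)=\tr(QG\gamma_2).
\]
This proves the first claim. The risk of a left equivariant estimator does not depend on $R$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_phase}]
By Lemma \ref{lem_fixed}(b), it suffices to show that $\tr(QG\gamma_2)>0$ when $q_*\ge1$. Suppose not. Since $G\gamma_2$ is positive definite on the upper block, the upper components of $\wh\ell$ vanish. By \eqref{lhat}, \eqref{gramL} and Lemma \ref{lem_more}(a), we have $\ip{Y\zeta}{\wh\ell}=\gamma_1\sigma(\R)$. So the positive semidefinite measure $\sigma$ vanishes on the upper block. There $\nu=\mu I$ and $\Psi_W=0$, which contradicts $\gamma_2>0$ on that block.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) We may assume that $\chi^2<\infty$. Let $e$ be a top unit eigenvector of $\int a^{-1}d\sigma$. The function $e^\top\Omega e-1$ has mean zero, and it equals $-\theta/(1+\theta)$ on an atom of mass $1-\beta$. Testing with $C=ee^\top$ gives
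\[
\chi^2\ge\int(e^\top\Omega e-1)^2d\mu\ge\Big(\frac\theta{1+\theta}\Big)^2\frac{1-\beta}\beta.
\]

(b) Here integrals over $a$ and $b$ are against the ESDs of $A$ and $B$, and $\beta_n=p/n$. We recall from \cite[Section 2]{SW} that $\alpha^{-2}=\mathcal T(\lambda_+)$, where $\lambda_+$ is the right edge of the noise spectrum. For $z>\lambda_+$,
\[
\mathcal T=\frac1z\int\frac1{1+a\mathsf M_2}\int\frac1{1+b\mathsf M_1},\qquad\mathsf M_1=-\frac{\beta_n}z\int\frac a{1+a\mathsf M_2},\qquad\mathsf M_2=-\frac1z\int\frac b{1+b\mathsf M_1}.
\]
The functions $\mathsf M_i(z)$ are negative with positive derivatives, and all denominators are positive.

Differentiating the last two equations gives
\[
\frac{\beta_n}{z^2}\int\frac{a^2}{(1+a\mathsf M_2)^2}\int\frac{b^2}{(1+b\mathsf M_1)^2}\le1.
\]
By the Cauchy--Schwarz inequality, $\int a|\mathsf M_2|/(1+a\mathsf M_2)\le\beta_n^{-1/2}$. This implies $|\mathsf M_2|\int a\le\beta_n^{-1/2}$ and $\int(1+a\mathsf M_2)^{-1}\le1+\beta_n^{-1/2}$. Since $(1+b\mathsf M_1)^{-1}$ increases with $b$, we also have $z|\mathsf M_2|\ge\int b\cdot\int(1+b\mathsf M_1)^{-1}$. Together these bounds give $\mathcal T\cdot\int a\cdot\int b\le(1+\sqrt{\beta_n})/\beta_n$. Let $z\downarrow\lambda_+$ and then $n\to\infty$.
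\end{proof}

\section{Proof of Theorem \ref{thm_upper}}\label{sec_upper}

\textbf{Step I. Consistency of $\wh B$.} This is the banding argument of \cite{BL}. By Bernstein's inequality, all entries of $Z^\top Z-n^{-1}(\tr A)B$ are $O(\sqrt{\log n/n})$ with high probability. The columns of $S$ have norms of the same order, and those of $Z$ have bounded norms. So the same bound holds with $\wt S$ in place of $Z$. Bounding the operator norm by row sums gives
\[
\|\wh B-B\|=O\big(n^{-1/4}\sqrt{\log n}+\epsilon_n\big).
\]
For fixed $K$, the finitely many operators used by the algorithm thus differ by $o(1)$ in norm from those built with the true $H,Y,W$ and the limiting measures. With high probability, every retained pair is $2K$-admissible for the limiting measures, after recentering.

\textbf{Step II. The loss estimate.} First let $x\in\cM_W^q$. Put $x'=\bar\psi f(W)x$ and $x''=\phi^\sharp(W)x$. Both tuples lie in $\cM_H^q$, because $f$ and $\phi^\sharp$ are centered. By \eqref{gram}, \eqref{gramL} and Lemma \ref{lem_more}(a),
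\[
\ip{Y\phi(W)x}\ell=\ip{x''}w,\qquad\ip{H^{-1/2}\psi(H)f(W)x}v=\ip{x'}w.
\]
The analogue of \eqref{gram} for $H$ gives
\[
\ip{x''}{(H-I)x'}=s^2\ip{x''}w\ip{x'}w^\top.
\]
Therefore $\tr(\wh S^\top S)$ and $s^{-2}\tr\ip{x''}{(H-I)x'}$, viewed as quadratic forms in $x\in\cH^q$, agree on $\cM_W^q$. Both forms have norm at most $C_K$. With high probability, the same bound holds for finite $n$.

Now let $x\in(\R^n)^q$ be used by the algorithm at level $K$. Then $\|x-Nx\|\le2K\varepsilon_K$. By Lemma \ref{lem_rigid} with $\epsilon=\varepsilon_K$, it is within $C_K\varepsilon_K$ of a bounded combination $\bar x$ of the $e_j$. All inner products that involve these finitely many tuples converge, so we may evaluate them in $\cH$ and $\cH'$. By Lemma \ref{lem_contract}(a), $\bar x$ is within $C_K\varepsilon_K$ of $\cM_W^q$. Choose $\varepsilon_K$ so small that all errors of order $C_K\varepsilon_K$ are below $1/K$. Then, with high probability, all candidates of level $K$ satisfy
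\begin{equation}\label{valid}
\big|\wh\cR-\big(\|\wh S-S\|_F^2-\|S\|_F^2\big)\big|\le1/K.
\end{equation}
By the same lemma, $\dim\mathcal E\le qr\le\tau^{-2}$, so no admissible pair is discarded.

\textbf{Step III. A good candidate exists.} Fix $\epsilon>0$. If $q_*=0$, the loss of the zero candidate tends to $\cR_*$. Suppose that $q_*\ge1$. By Lemma \ref{lem_identify}, the limiting loss of $\sum_{i\le q_*}\wh\ell_i\wh v_i^\top$ is $\cR_*$. By \eqref{yform}, the upper components of $\wh\ell$ and $\wh v$ are limits of $Y\phi(W)x_*$ and $H^{-1/2}\psi(H)f_*(W)x_*$ with polynomial $\phi$ and $\psi$. Lemma \ref{lem_opt} then provides an admissible polynomial pair $(f,g)$, a fixed tuple $x$ of this pair, and polynomials $\phi,\psi$, for which \eqref{cand} has limiting loss at most $\cR_*+\epsilon$.

Let $K$ be large. Round the four polynomials to the grid, and represent $x$ by a sufficiently close element of $\cH_0^{q_*}$. Choose $\delta_K\le\varepsilon_K^2/C_K$ with $C_K$ large. With high probability, the rounded pair passes the admissibility test and satisfies $\|x-g(H)f(W)x\|\le\varepsilon_K^2$. So $x$ is within $\varepsilon_K$ of $\mathcal E$, and within $2\varepsilon_K$ of a point of the net. Hence, for every large fixed $K$, some candidate of level $K$ has loss at most $\cR_*+2\epsilon$ with high probability.

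\textbf{Step IV. Conclusion.} For fixed $K$, the probability that \eqref{valid} fails tends to zero along every sequence satisfying Assumption \ref{ass}. By passing to subsequences, it tends to zero uniformly over all models satisfying (i)--(iv). We can therefore choose $K_n\to\infty$, depending only on $\tau$ and $(\epsilon_n)$, so that with high probability \eqref{valid} holds for all $K\le K_n$. Slowing $K_n$ further makes the number of matrix operations $O(\log n)$.

On this event, the loss of the selected candidate exceeds that of any candidate of level $K\le K_n$ by at most $2/K$. With high probability $\|S\|_F\le2/\tau$, so the final projection does not increase the loss. The projection also makes the loss uniformly integrable. By Step III,
\[
\limsup_n\E\|\wh S_*-S\|_F^2\le\cR_*+2\epsilon+2/K.
\]
Let $K\to\infty$ and then $\epsilon\to0$.

Finally, $\wh S_*$ equals $\wt S$ times a function of $\wt S^\top\wt S$, so it is left equivariant. Theorem \ref{thm_lower} gives the matching lower bound. \qed

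\end{document}
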